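\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\title{\bf On the probability that a phase-type variable of large order is at most its expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chv\'atal's conjecture concerns the least probability that a binomial variable is at most its expectation. For geometric and Pascal variables this probability is known to exceed $1/e$. These variables are absorption times of a Markov chain which passes through its states in order. We ask the same question for an arbitrary chain with $r$ transient states, an arbitrary initial distribution, and holding probabilities at least $1-p$, where $0<p<1$. For all sufficiently large $r$ we find the infimum exactly. It is approached by Pascal distributions with an atom at zero, and it is asymptotic to $\sqrt{(1-p)\ln r/r}$. In continuous time, again for all sufficiently large $r$, the minimum is $1-\max_{\lambda>0}\frac{\lambda}{r}P(X_\lambda<r)\sim\sqrt{\ln r/r}$, where $X_\lambda$ is Poisson with mean $\lambda$. Under the same assumptions we obtain the best constants in Markov's inequality.
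\end{abstract}

\section{Introduction}

Write $B(n,p)$ for a binomial random variable. Chv\'atal asked which of the numbers $P(B(n,m/n)\le m)$, $0\le m\le n$, is the least, and conjectured that for $n\ge2$ it is the one with $m$ nearest to $2n/3$. Janson (2021) settled the case of large $n$. The full statement is due to Barabesi et al.\ (2023) and Sun (2021).

Li, Xu and Hu \cite{LXH} studied the infimum of $P(X\le E[X])$ in three other families. They obtained $1/e$ for the Poisson variable $X_\lambda$ and $1/2$ for the geometric variable. For the Pascal variable $B^*(r,p)$, the number of trials up to the $r$th success, they obtained $(r/(r+1))^r$ when $r=2,3$. Guo et al.\ \cite{GTH} proved this formula for every $r$. Further parametric families are treated in \cite{HLZZ,LHZ,SHS}.

The variable $B^*(r,p)$ is the absorption time of a chain which passes through $r$ states in order and stays where it is with probability $1-p$ at each step. We ask how much of the bound $(r/(r+1))^r>1/e$ remains when the $r$ states may be connected in any way.

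Consider a homogeneous Markov chain on $S\cup\{\partial\}$, where $|S|\le r$ and the absorbing state $\partial$ can be reached from every state. The initial distribution is arbitrary, except that it is not concentrated on $\partial$. The law of the absorption time $T$ is called a phase-type distribution. For $0<p<1$, let $\cD_r(p)$ be the class of these laws for discrete-time chains whose transition matrix has all diagonal entries at least $1-p$. Let $\cC_r$ be the class for continuous-time chains, with no condition on the rates. Some condition is needed in discrete time: two states suffice to make $T=1$ with probability $\varepsilon$ and $T=2$ otherwise, and then $P(T\le E[T])=\varepsilon$. Put
\begin{equation}\label{c}
c_r(p):=\sup_{\substack{1\le \ell\le r,\ 0<q\le p\\ t=1,2,\ldots}}\frac{tq}{\ell}\,P(B^*(\ell,q)\ge t),\qquad
c_r:=\max_{\lambda>0}\frac{\lambda}{r}\,P(X_\lambda<r).
\end{equation}
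We prove that, for each $p\in(0,1)$ and all sufficiently large $r$,
\begin{align*}
\inf_{T\in\cD_r(p)}P(T\le E[T])&=1-c_r(p)=(1+o(1))\sqrt{\frac{(1-p)\ln r}{r}},\\
\min_{T\in\cC_r}P(T\le E[T])&=1-c_r=(1+o(1))\sqrt{\frac{\ln r}{r}}.
\end{align*}
For such $r$, the numbers $c_r(p)$ and $c_r$ are also the best constants $c$ in the inequality $P(T\ge t)\le c\,E[T]/t$ on the two classes. Adding one shortcut to the Pascal chain already achieves the first asymptotic value. We do not compute how large $r$ must be, and the exact values for small $r$ are left open.

The closest earlier work is on the variability of phase-type distributions. Aldous and Shepp (1987) showed that the Erlang distribution has the least coefficient of variation in $\cC_r$, and O'Cinneide (1991) showed that it is least in the convex order when the mean is fixed. If $\Gamma_r$ is a sum of $r$ independent standard exponential variables, the latter theorem gives
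\[
P(T\le E[T])\ge E(1-T/E[T])^+\ge E(1-\Gamma_r/r)^+\sim(2\pi r)^{-1/2}.
\]
This is the best lower bound that we can extract from the literature, and it misses the true order by a factor $\sqrt{\ln r}$. For moment bounds see He et al.\ (2019), and for bounds on $P(T=t)$ see Norris et al.\ (2017).

For reversible chains, Miclo (2010) represented absorption times through mixtures of sums of independent geometric or exponential variables. Norris et al.\ (2017) obtained such a representation by conditioning on the loop erasure of the path, and we borrow this device. Without reversibility it gives only compound geometric summands. We compare their sum with a negative binomial variable by means of the Stein equations of Barbour et al.\ (1992) and Brown and Phillips (1999).

Section 2 contains this comparison. Section 3 evaluates $c_r(p)$ asymptotically and gives the example. Sections 4 and 5 prove the main results, in discrete and continuous time respectively.

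\section{The negative binomial distribution}

Fix a positive integer $\ell$ and $q\in(0,1)$. Put $Z:=B^*(\ell,q)-\ell$, $\rho:=1-q$, and
\[
m:=E[Z]=\frac{\ell\rho}{q},\quad \sigma^2:={\rm Var}(Z)=\frac mq,\quad L:=qm=\frac{m^2}{\sigma^2},\quad
\varphi_0(s):=E[s^Z]=\Big(\frac{q}{1-\rho s}\Big)^{\ell}.
\]
Throughout this section $W$ is a nonnegative integer-valued variable with mean $m$. We assume that there is a positive integer-valued variable $J$, independent of $W$, such that
\begin{align}
E[Wg(W)]&=mE[g(W+J)]\quad\text{for all bounded } g,\label{sb}\\
P(J>y)&\ge\rho^y,\quad y=1,2,\ldots.\label{dom}
\end{align}
Condition (\ref{sb}) says that $W$ is compound Poisson. The variable $Z$ satisfies it with $J_0:=B^*(1,q)$, for which (\ref{dom}) is an equality. We will prove the following comparison of lower tails.

\begin{pro}\label{comp}
There is an absolute constant $K$ with the following property. Assume (\ref{sb}) and (\ref{dom}), and assume that $P(J=y)\le\kappa q$ for all $y$, where $\kappa\ge1$. Then
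\[
P(W<k)\ge P(Z<k)
\]
for every integer $k$ with $m/2\le k\le m-K\sqrt{\kappa}\,\sigma$.
\end{pro}

For $\theta\ge0$ let $\psi(\theta):=\ln E[e^{-\theta(W-m)}]$, and let $\psi_0$ be the same function for $Z$. By (\ref{sb}), $\psi'(\theta)=mE[1-e^{-\theta J}]$, which is concave and vanishes at $0$. Together with (\ref{dom}), this gives
\begin{equation}\label{psi}
\psi(2\theta)\le4\psi(\theta),\qquad \psi(\theta)\ge\psi_0(\theta),\qquad \psi_0(\theta)\le\sigma^2\theta^2/2.
\end{equation}
The last inequality yields the Chernoff bound
\begin{equation}\label{cher}
P(Z\le m-z\sigma)\le e^{-z^2/2},\quad z\ge0.
\end{equation}
We first need an estimate of Paley--Zygmund type.

\begin{lem}\label{pz}
Assume (\ref{sb}) and (\ref{dom}). Let $u\ge0$ and $\varepsilon:=P(W<m-u)$.

(i) If $\theta>0$ and $16\varepsilon e^{2\theta u}<1$, then
\begin{equation}\label{half}
E[e^{-\theta W};\,W\ge m-u]\ge\tfrac12E[e^{-\theta W}]\quad\text{and}\quad\psi(\theta)\le\theta u+\ln2.
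\end{equation}

(ii) If $u\le m/4$ and $w:=\sqrt{\ell}\,u/m$, then $\varepsilon\ge\frac1{16}e^{-16w^2-6w}$.
\end{lem}

\pf (i) Let $0\le\tau\le\theta$. By the Cauchy--Schwarz inequality and (\ref{psi}),
\[
E[e^{-\tau W};\,W<m-u]\le\sqrt{\varepsilon}\,e^{\psi(\tau)}E[e^{-\tau W}].
\]
Suppose that $\sqrt\varepsilon e^{\psi(\tau)}\le1/2$. Then the first inequality in (\ref{half}) holds at $\tau$. Its left side is at most $e^{-\tau(m-u)}$, so the second holds too, and therefore $\sqrt\varepsilon e^{\psi(\tau)}\le2\sqrt\varepsilon e^{\theta u}<1/2$. Thus the continuous function $\sqrt\varepsilon e^{\psi}$ never equals $1/2$ on $[0,\theta]$. It starts below $1/2$, so it stays below $1/2$, and (\ref{half}) follows.

(ii) Let $x:=(8w+3)/\sqrt\ell\le5$ and $\theta:=x\ell/m$, so that $\theta u=(8w+3)w$. Since $x-\ln(1+x)\ge x^2/8$ on $[0,5]$,
\[
\psi(\theta)\ge\psi_0(\theta)=\theta m-\ell\ln\Big(1+\frac m\ell(1-e^{-\theta})\Big)\ge\ell(x-\ln(1+x))\ge\frac{(8w+3)^2}{8}.
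\]
Hence $\psi(\theta)-\theta u\ge9/8>\ln2$. By (i), $16\varepsilon e^{2\theta u}\ge1$.\eop

\noindent{\bf Proof of Proposition \ref{comp}.} We take $K\ge4$, and $C$ denotes absolute constants. Put
\[
u:=m-k,\quad z:=\frac u\sigma,\quad h:=\frac\sigma z=\frac{m}{qu},\quad F(x):=P(W\le x),\quad\varepsilon_0:=P(Z<k).
\]
From $z\ge4$ and $u\le m/2\le k$ we get $m\ge L\ge4z^2\ge64$ and $2\le h\le m$. Suppose, for a contradiction, that $F(k-1)<\varepsilon_0$. Define
\[
d(y):=P(J>y)-\rho^y\ge0,\qquad D(y):=\sum_{j=1}^{y-1}d(j),\qquad M:=\varepsilon_0\sum_{y\ge1}\frac{d(y)}{(h+y)^2}.
\]
We will bound $(F(k-1)-\varepsilon_0)/m$ below by a gain of at least $M/400$ minus a loss of at most $C\kappa M/z^2$.

\medskip\noindent{\it Step 1. The Stein equation.} Let $\pi(x):=P(Z=x)$ and $v(0)=g(0)=0$. For integers $x\ge1$ let
\[
v(x):=\frac{qP(Z<k\wedge x)P(Z\ge k\vee x)}{x\pi(x)},\qquad g(x):=\frac{v(x)-\rho v(x+1)}{q}.
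\]
With $\mathbf B$ the beta function, we have $x\pi(x)=q^\ell\rho^x/\mathbf B(x,\ell)$ and $P(Z\ge x)=\int_0^\rho s^{x-1}(1-s)^{\ell-1}ds/\mathbf B(x,\ell)$. Therefore
\begin{equation}\label{v}
v(x)=\begin{cases}
(1-\varepsilon_0)\int_1^{1/\rho}s^{x-1}\big(\frac{1-\rho s}{q}\big)^{\ell-1}ds,&1\le x\le k,\\[4pt]
\varepsilon_0\int_0^1s^{x-1}\big(\frac{1-\rho s}{q}\big)^{\ell-1}ds,&x\ge k.
\end{cases}
\end{equation}
In particular $v$ is bounded, and a telescoping sum gives $E[g(x+J_0)]=v(x+1)$. Using $(x+1)\pi(x+1)=\rho(\ell+x)\pi(x)$, we obtain for $x\ge0$
\begin{equation}\label{stein}
mE[g(x+J_0)]-xg(x)=\frac{\rho(\ell+x)v(x+1)-xv(x)}{q}=\one_{\{x<k\}}-\varepsilon_0.
\end{equation}

Let $g_1(x):=\int_1^{1/\rho}s^{x-1}\varphi_0(s)^{-1}ds$. At $x=k+1$ the first expression in (\ref{v}) exceeds the second by $q\pi(k)/((k+1)\pi(k+1))=q/(\rho(\ell+k))$. Hence
\[
g(x)=\begin{cases}
(1-\varepsilon_0)g_1(x)+\one_{\{x=k\}}/(\ell+k),&1\le x\le k,\\[2pt]
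\varepsilon_0\int_0^1s^{x-1}\varphi_0(s)^{-1}ds,&x\ge k.
\end{cases}
\]
Write $\Delta g(x):=g(x+1)-g(x)$. Set $b(x):=\Delta g_1(x)+\one_{\{x=k-1\}}/k$ for $1\le x<k$, and $b(x):=0$ for $x\ge k$. Then $\Delta g(x)\le b(x)$ for $1\le x<k$. Jensen's inequality gives $\varphi_0(s)\ge s^m$, so $g_1(k)\le1/u$ and $0\le\Delta g_1(x)\le1/u^2$ for $x<k$. Consequently
\begin{equation}\label{b}
0\le b(x)\le\frac1{u^2}+\frac{\one_{\{x=k-1\}}}{k},\qquad\sum_{x\ge1}b(x)\le\frac2u.
\end{equation}
The function $g$ has bounded variation and decreases on $[k,\infty)$. Taking $J_0$ independent of $W$, we deduce from (\ref{sb}) and (\ref{stein}) that
\begin{align}
\frac{F(k-1)-\varepsilon_0}{m}&=E[g(W+J_0)-g(W+J)]=-\sum_{y\ge1}d(y)E[\Delta g(W+y)]\nonumber\\
&\ge\sum_{y\ge1}d(y)\big(N(y)-R(y)\big),\label{gl}
\end{align}
where
\[
N(y):=\varepsilon_0\int_0^1(1-s)s^{y-1}\frac{E[s^W;\,W\ge k]}{\varphi_0(s)}\,ds,\qquad R(y):=E[b(W+y)].
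\]

\medskip\noindent{\it Step 2. The gain.} Let $0<1-s\le1/(9(h+y))$. Then $s^{y-1}\ge8/9$ and $\theta:=-\ln s\le1/(8h)$. By (\ref{cher}), $16F(k-1)e^{2\theta u}\le16e^{-z^2/4}<1$. Lemma \ref{pz}(i) and (\ref{psi}) now give $E[s^W;\,W\ge k]\ge\varphi_0(s)/2$. Integrating over these $s$, we get $N(y)\ge\varepsilon_0/(400(h+y)^2)$, and so
\begin{equation}\label{gain}
\sum_{y\ge1}d(y)N(y)\ge\frac M{400}.
\end{equation}

\medskip\noindent{\it Step 3. Decay of $F$.} For integers $x\ge0$, (\ref{sb}) and the bound on $P(J=y)$ give
\begin{equation}\label{two}
mE[F(x-J)]\le xF(x),\qquad xP(W=x)\le\kappa LF(x).
\end{equation}
Let $y_*$ be the least integer $y>h$ with $D(y)>1/q$, and let $y_*:=\infty$ if there is none. We claim that
\begin{equation}\label{decay}
F(k-1-y)\le5\varepsilon_0e^{-y/(4h)}\quad\text{for all integers }1\le y\le y_*.
\end{equation}
As $h\ge2$, it suffices to prove $F(k-y)\le4\varepsilon_0e^{-y/(4h)}$ for $1\le y<y_*$. For $y\le h$ this follows from $F(k-1)<\varepsilon_0$. For $h<y<y_*$ we have $E[J\wedge y]\le1/q+D(y)\le2/q$. Let $\Sigma$ be a sum of $n:=\lfloor qy/4\rfloor$ independent copies of $J$. Then $P(\Sigma\ge y)\le nE[J\wedge y]/y\le1/2$. Applying the first inequality in (\ref{two}) $n$ times, we find
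\[
\tfrac12F(k-y)\le E[F(k-1-\Sigma)]\le(k/m)^n\varepsilon_0\le2\varepsilon_0e^{-y/(4h)}.
\]
This proves (\ref{decay}).

\medskip\noindent{\it Step 4. The loss.} First consider $y\ge y_*$, if $y_*$ is finite. For these $y$,
\[
d(y)\le P(J>y_*)\le E[J\wedge y_*]/y_*\le2D(y_*)/y_*.
\]
Also $\varepsilon_0D(y_*)\le4y_*^2M$, and (\ref{b}) gives $\sum_{y\ge y_*}R(y)\le2F(k-1-y_*)/u$. By (\ref{decay}) and $h/u=z^{-2}$,
\begin{equation}\label{l1}
\sum_{y\ge y_*}d(y)R(y)\le80M\frac{y_*}{u}e^{-y_*/(4h)}\le\frac{CM}{z^2}.
\end{equation}

Next let $y<y_*$ and $x:=k-1-y$. By (\ref{b}), $R(y)\le F(x)/u^2+P(W=x)/k$. If $x>m/4$, then (\ref{two}) gives $P(W=x)/k\le8\kappa F(x)/\sigma^2$. Moreover $u\ge\sigma$, and (\ref{decay}) gives $F(x)/\sigma^2\le C\varepsilon_0z^{-2}(h+y)^{-2}$. Hence
\begin{equation}\label{l2}
\sum_{y<y_*}d(y)R(y)\le\frac{C\kappa M}{z^2}+\frac{R_0}{k},\qquad R_0:=\sum_{0\le x\le m/4}P(W=x)\,d(k-1-x).
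\end{equation}
The term $R_0/k$ can be omitted unless $k-1-\lfloor m/4\rfloor<y_*$, so assume this inequality. Its left side is at least $m/5$, and $m/h=z\sqrt L$. Thus (\ref{decay}) gives
\begin{equation}\label{quarter}
F(m/4)\le5\varepsilon_0e^{-z\sqrt L/20}.
\end{equation}

Write $D:=D(k)$, and let $x_0$ be the least positive integer with $x_0^2\ge8D/q$. For an integer $x$ with $x_0\le x\le1/q$ we have $x<k$ and
\[
P(J\le x)\ge\frac1x\sum_{j=1}^x\big(1-\rho^j-d(j)\big)\ge\frac{qx}4-\frac Dx\ge\frac{qx}8.
\]
The first inequality in (\ref{two}), used at $2x$, then gives $F(x)\le16F(2x)/L\le F(2x)/4$. We keep doubling until the argument exceeds $1/q$. Since $2/q\le m/4$, this proves
\begin{equation}\label{small}
F(x\wedge(m/4))\le\min\{1,(qx)^2\}F(m/4)\quad\text{for all integers }x\ge x_0,
\end{equation}
the case $x>1/q$ being trivial. By (\ref{two}) and (\ref{small}), the terms of $R_0$ with $x\ge x_0$ sum to at most $\kappa LqDF(m/4)$. The other terms sum to at most $32qDF(m/4)$. This follows from (\ref{small}) at $x_0$, using $d(k-1)\le D$ if $x_0=1$, and using $d\le1$ and $x_0^2\le32D/q$ if $x_0\ge2$. Finally $\varepsilon_0D\le4m^2M$, so (\ref{quarter}) yields
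\begin{equation}\label{l3}
\frac{R_0}{k}\le C\kappa L^2e^{-z\sqrt L/20}M\le\frac{C\kappa M}{z^4}.
\end{equation}

By (\ref{gl}), (\ref{gain}), (\ref{l1}), (\ref{l2}) and (\ref{l3}),
\[
F(k-1)-\varepsilon_0\ge mM\Big(\frac1{400}-\frac{C\kappa}{z^2}\Big).
\]
The right side is nonnegative if $K^2\ge400C$, which is the required contradiction.\eop

\section{The Pascal distribution}

We now estimate the constant $c_r(p)$ defined in (\ref{c}).

\begin{pro}\label{asy}
For all $r\ge1$ and $p\in(0,1)$,
\begin{equation}\label{up}
1-c_r(p)\le\sqrt{\frac{(1-p)\ln r}{r}}+\frac1{\sqrt r}.
\end{equation}
Fix $p_0\in(0,1)$. As $r\to\infty$, $1-c_r(p)=(1+o(1))\sqrt{(1-p)\ln r/r}$ uniformly in $p\in(0,p_0]$. For these $p$, and for $r$ large in terms of $p_0$, the supremum in (\ref{c}) may be restricted to $t\le\ell/q$.
\end{pro}

\pf Write $V:=B^*(\ell,q)$, $\mu:=\ell/q$ and $\sigma:=\sqrt{\ell(1-q)}/q$. Take $\ell=r$, $q=p$ and $t=\lceil\mu-\sigma\sqrt{\ln r}\,\rceil$. Then $P(V<t)\le r^{-1/2}$ by (\ref{cher}), and (\ref{up}) follows.

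Fix $\gamma\in(0,1)$ and put $\eta:=\gamma\sqrt{(1-p)\ln r/r}$. We claim that, when $r$ is large in terms of $\gamma$ and $p_0$, every triple $(\ell,q,t)$ in (\ref{c}) with $t>(1-\eta)\mu$ satisfies
\begin{equation}\label{far}
1-\frac t\mu P(V\ge t)\ge A:=\frac1\mu E[V;\,V\le(1-\eta)\mu]\ge r^{-\gamma/2}.
\end{equation}
Only the last inequality needs proof. For $3\le\ell\le r$ we have $\eta\mu/\sigma\le\gamma\sqrt{\ell\ln r/r}\le\gamma\sqrt{\ln\ell}$. The standardized third absolute moment of $B^*(1,q)$ is bounded for $q\le p_0$. With $\Phi$ the standard normal distribution function, the Berry--Esseen and Chebyshev inequalities give
\[
2A\ge P(V\le\mu-\gamma\sigma\sqrt{\ln\ell})-P(V<\mu/2)\ge\Phi(-\gamma\sqrt{\ln\ell})-\frac{C(p_0)}{\sqrt\ell}-\frac4\ell.
\]
The right side is $\ell^{-\gamma^2/2+o(1)}$. Hence $A\ge\ell^{-\gamma/2}\ge r^{-\gamma/2}$ for $\ell\ge\ell_1(\gamma,p_0)$.

For $\ell<\ell_1$ we use the identity $A=P(B^*(\ell+1,q)-1\le(1-\eta)\mu)$. We may assume $\eta\le(1-p_0)/2$. The event then occurs if each of the $\ell+1$ successes comes after a run of at most $(1-q)/(4q)$ failures. So $A\ge(1-e^{-(1-p_0)/4})^{\ell_1}$, which does not depend on $r$. This proves (\ref{far}).

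If $t\le(1-\eta)\mu$, the left side of (\ref{far}) is at least $\eta$. Thus $1-c_r(p)\ge\eta$ for large $r$, and letting $\gamma\uparrow1$ gives the asymptotic formula. The last assertion follows by comparing (\ref{up}) with (\ref{far}) for $\gamma=1/2$.\eop

The next example starts from a fixed transient state, so the order $\sqrt{\ln r/r}$ does not depend on allowing an atom at zero.

\begin{pro}\label{ex}
Let $r\ge3$, $p\in(0,1)$ and $\alpha:=\sqrt{(1-p)r\ln r}/(r-1)$. Start the chain $1\to2\to\cdots\to r\to\partial$ at $1$, with holding probabilities $1-p$. Modify it so that on leaving $1$ it goes directly to $\partial$ with probability $\alpha$. Then its absorption time satisfies $P(T\le E[T])\le\alpha+r^{-1/2}$.
\end{pro}

\pf Let $\mu$ and $\sigma^2$ be the mean and variance of $B^*(r,p)$. Then $E[T]=\mu-\alpha(r-1)/p=\mu-\sigma\sqrt{\ln r}$. Given that the shortcut is not used, $T$ has the law of $B^*(r,p)$. Now apply (\ref{cher}).\eop

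\section{The discrete phase-type distribution}

Our main theorem in discrete time reads as follows.

\begin{thm}\label{main}
For every $p_0\in(0,1)$ there is $r_0$ such that the following holds for $r\ge r_0$ and $0<p\le p_0$. Every $T\in\cD_r(p)$ satisfies
\begin{equation}\label{markov}
P(T\ge t)\le c_r(p)\frac{E[T]}{t},\quad t>0.
\end{equation}
For every $a\ge1$,
\begin{equation}\label{inf}
\inf_{T\in\cD_r(p)}P(T\le aE[T])=1-\frac{c_r(p)}{a},
\end{equation}
and the infimum is not attained.
\end{thm}

We first split $T$ into pieces to which Section 2 applies. The bound on $E(X-y)^+$ in the proof below is a discrete instance of the fact that compound geometric laws are ``new worse than used''; see Brown (1990).

\begin{lem}\label{dec}
Every law in $\cD_r(p)$ is a finite mixture of the point mass at $0$ and of laws, called components, of variables $V=\ell+W$ with $1\le\ell\le r$ and the following properties.

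(i) The number $q:=\ell/E[V]$ is at most $p$. For these $\ell$ and $q$, the variable $W$ satisfies (\ref{sb}) and (\ref{dom}), and $mP(J=y)\le r$ for all $y$.

(ii) $V$ has the law of a sum $\sum_{i=1}^\ell(H_i+U_i)$ of $2\ell$ independent variables. Here $H_i=B^*(1,q_i)$ with $q_i\le p$. Each $U_i$ is either $0$, or a sum of independent copies of some $Y_i\in\cD_r(p)$ whose number is independent of them and geometric on $\{0,1,\ldots\}$.
\end{lem}

\pf On $\{T>0\}$ let $x_1$ be the initial state, and let $x_{i+1}$ be the state which follows the last visit to $x_i$. Stop when $x_{\ell+1}=\partial$. This sequence is the loop erasure of the path. Let $Q_i$ be the transition matrix restricted to $S_i:=S\setminus\{x_1,\ldots,x_{i-1}\}$, and put
\[
G_i(s):=(I-sQ_i)^{-1}(x_i,x_i)=\frac1{1-f_i(s)},
\]
where $f_i$ is the generating function of first returns to $x_i$ within $S_i$. A path with this loop erasure splits uniquely into a loop at $x_1$ in $S_1$, a step to $x_2$, a loop at $x_2$ in $S_2$, and so on. Given the loop erasure, $T$ therefore has the law of $\ell+W$, where
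\[
\varphi(s):=E[s^W]=\prod_{i=1}^\ell\frac{G_i(s)}{G_i(1)}.
\]

(i) Write $s\varphi'(s)/\varphi(s)=\sum_isf_i'(s)G_i(s)=\sum_{y\ge1}\beta_ys^y$. The $\beta_y$ are nonnegative and sum to $m=E[W]$, so (\ref{sb}) holds with $P(J=y)=\beta_y/m$. By Cramer's rule,
\begin{equation}\label{det}
\prod_{i=1}^\ell G_i(s)=\frac{\det(I-sQ_{\ell+1})}{\det(I-sQ_1)}.
\end{equation}
Hence $\beta_y={\rm tr}\,Q_1^y-{\rm tr}\,Q_{\ell+1}^y\le r$.

Fix $i$ and write $f_i(s)=\sum_{j\ge1}f_{ij}s^j$. Let $X$ have generating function $G_i(s)/G_i(1)$. Its mean is $a_i=G_i(1)f_i'(1)$, and $a_i\ge(1-p)/p$ because $f_{i1}\ge1-p$. Put $A_y:=E(X-y)^+$ for $y\in\mathbb Z$. For $y\ge0$, conditioning on the first return gives $A_y=\sum_jf_{ij}A_{y-j}$, that is, $A_y=G_i(1)\sum_jf_{ij}(A_{y-j}-A_y)$. Since $A_{y-j}-A_y=\sum_{n=y-j}^{y-1}P(X>n)$, we get
\[
a_i(A_{y-1}-A_y)\le A_y\le G_i(1)\sum_jjf_{ij}P(X>y-j).
\]
The left inequality and $A_0=a_i$ give $A_y\ge a_i^{y+1}/(1+a_i)^y$. The right side is the sum of the coefficients of $s^n$, $n>y$, in $sf_i'(s)G_i(s)$. The function $x^{y+1}/(1+x)^y$ is convex on $[0,\infty)$, and the $a_i$ have average $m/\ell=\rho/q$. Thus $q\le p$ and
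\[
mP(J>y)\ge\sum_{i=1}^\ell\frac{a_i^{y+1}}{(1+a_i)^y}\ge m\rho^y.
\]

(ii) Put $q_i:=1-f_{i1}$. Then
\[
sG_i(s)=\frac{s}{1-f_{i1}s}\cdot\frac1{1-e_i(s)},\qquad e_i(s):=\frac{f_i(s)-f_{i1}s}{1-f_{i1}s}.
\]
After normalization the two factors are the generating functions of $H_i$ and $U_i$, where $Y_i$ has generating function $e_i(s)/e_i(1)$ if $e_i(1)>0$. The series $e_i$ counts the paths in $S_i$ which wait at $x_i$, leave it, and stop on coming back. To realize $Y_i$, redirect every transition into $x_i$ from another state to a new absorbing state. Start at $x_i$, and condition on leaving $S_i$ through this new state. The conditioned chain is a Doob transform, so it has the same holding probabilities and at most $r$ transient states. Hence $Y_i\in\cD_r(p)$.\eop

For the rest of the section, $p\le p_0$ and $r$ is large in terms of $p_0$. Put $\rho_0:=1-p_0$, $c:=c_r(p)$ and $\delta:=1-c$. By (\ref{up}), $\delta\le2\sqrt{\ln r/r}$. Let
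\begin{equation}\label{cstar}
c^*:=\sup\Big\{\frac{tP(T\ge t)}{E[T]}:\ T\in\cD_r(p),\ t=1,2,\ldots\Big\}.
\end{equation}
Then $c\le c^*\le1$, and the supremum is unchanged if all real $t>0$ are allowed. In the next three subsections we show that, for every component $V$ with mean $\mu$ and every positive integer $t$,
\begin{equation}\label{goal}
tP(V\ge t)\le\begin{cases}c\mu,&\mu\ge t/8,\\ c^*\mu,&\mu<t/8.\end{cases}
\end{equation}
The second bound also needs proof, since we have not shown that components belong to $\cD_r(p)$. In each case we suppose that (\ref{goal}) fails.

\subsection{Case $\mu\ge t$}

Failure of (\ref{goal}) gives $P(V<t)<\delta$ and $0\le u:=\mu-t<\delta\mu$. Since $m=\rho\mu\ge\rho_0\mu$, we have $u/m\le\delta/\rho_0\le1/4$. The event $\{V<t\}$ equals $\{W<m-u\}$. So Lemma \ref{pz}(ii), with $w=\sqrt\ell\,u/m$, gives $e^{-16w^2-6w}\le32\sqrt{\ln r/r}$. For large $r$ we conclude that
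\[
\frac{\sqrt{\ln r}}6\le w\le\frac2{\rho_0}\sqrt{\frac{\ell\ln r}{r}}.
\]
In particular $\ell\ge\rho_0^2r/144$. By Lemma \ref{dec}(i), $P(J=y)\le\kappa q$ with $\kappa:=r/(\ell\rho)\in[1,144\rho_0^{-3}]$. On the other hand $u/\sigma=w\sqrt\rho\ge\sqrt{\rho_0\ln r}/6$, which exceeds $K\sqrt\kappa$ for large $r$. Proposition \ref{comp} applies with $k=t-\ell$, and yields
\[
tP(V\ge t)\le tP(B^*(\ell,q)\ge t)\le c\mu
\]
by the definition of $c$. This is a contradiction.

\subsection{Case $t/8\le\mu<t$}

We write $\widehat X$ for a size-biased version of $X$, so that $E[Xg(X)]=E[X]E[g(\widehat X)]$. Let $\omega(x):=(t/x)\one_{\{x\ge t\}}$. Then $0\le\omega\le1$ and
\begin{equation}\label{om}
tP(V\ge t)/\mu=E[\omega(\widehat V)].
\end{equation}
By (\ref{sb}) we may take $\widehat V=V+\xi$ with $\xi$ independent of $V$. Here $\xi=0$ with probability $\ell/\mu$, and $\xi=J$ otherwise.

Failure of (\ref{goal}) gives $P(V\ge t)>c/8\ge1/9$. It also gives $E[V;\,V<t]<\delta t$, and so $P(t/2\le V<t)\le2\delta$. Lemma \ref{pz}(ii) with $u=0$ shows that $P(V<t)\ge1/16$. Hence $P(V<t/2)\ge1/27$ for large $r$.

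If $\xi\le t/2$ and $V<t/2$, then $\omega(\widehat V)=0$. If $\xi>t/2$ and $V\ge t$, then $\omega(\widehat V)\le2/3$. Conditioning on $\xi$, we get $E[\omega(\widehat V)]\le26/27\le c$, a contradiction.

\subsection{Case $\mu<t/8$}

Suppose that a positive integrable variable $Y$ satisfies $xP(Y\ge x)\le(1-\eta)E[Y]$ for all $x>0$, where $\eta\ge0$. Then
\begin{equation}\label{shift}
1-E[\omega(\widehat Y+b)]\ge\eta(1-b/t),\quad b\ge0.
\end{equation}
This is trivial for $b\ge t$. For $b<t$, rescale so that $t=1$ and put $x:=1-b$. The tangent at $y=x$ to the concave function $y/(y+b)$ is $x^2+by$. Therefore
\[
E[\omega(\widehat Y+b)]=\frac{E[Y/(Y+b);\,Y\ge x]}{E[Y]}\le\frac{x^2P(Y\ge x)}{E[Y]}+b\le1-\eta x,
\]
which is (\ref{shift}).

Now use Lemma \ref{dec}(ii). A sum of independent variables is size-biased by size-biasing one summand, chosen with probability proportional to its mean. Differentiating the generating function of $U_i$ shows that $\widehat U_i$ has the law of the independent sum $\widehat Y_i+U_i+U_i'$, where $U_i'$ is a copy of $U_i$. So $\widehat V$ is a mixture of independent sums of two kinds:
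\[
\widehat H_i+(V-H_i)\qquad\text{and}\qquad\widehat Y_i+V_i,\quad\text{where }V_i:=V+U_i'.
\]
Put $\delta^*:=1-c^*\le\delta$. We show that $1-\omega$ has expectation at least $\delta^*$ for each kind. By (\ref{om}), this will be a contradiction.

For the first kind, $nq_i(1-q_i)^{n-1}\le\max\{p_0,1/2\}$ for all integers $n\ge1$. Thus (\ref{shift}) holds for $H_i$ with $\eta=\min\{\rho_0,1/2\}$. As $E[V-H_i]<t/8$, the expectation is at least $7\eta/8\ge\delta^*$.

For the second kind, $E[V_i]\le2\mu<t/4$, so $P(V_i<t/2)\ge1/2$. If $P(\widehat Y_i<t/2)\ge1/2$, the expectation is at least $1/4\ge\delta^*$. Otherwise $1-E[\omega(\widehat Y_i+b)]\ge1/6$ for every $b\ge t$. Since $Y_i\in\cD_r(p)$, (\ref{shift}) holds for $Y_i$ with $\eta=\delta^*$. Failure of (\ref{goal}) gives $P(V_i\ge t)\ge P(V\ge t)>c^*\mu/t$. Hence
\[
1-E[\omega(\widehat Y_i+V_i)]\ge\delta^*\Big(1-\frac{E[V_i]}t\Big)+\frac{P(V_i\ge t)}6\ge\delta^*+\frac\mu t\Big(\frac{c^*}6-2\delta^*\Big)\ge\delta^*,
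\]
once $\delta\le1/13$. This finishes the proof of (\ref{goal}).

\subsection{Proof of Theorem \ref{main}}

We first show that (\ref{cstar}) may be restricted to pairs with $E[T]\ge t$. Given any pair $(T,t)$, choose $n\in\{0,\ldots,t-1\}$ to minimize $E(T-n)^+/(t-n)$. Let $t':=t-n$, and let $T'$ have the law of $T-n$ given $T>n$. By the Markov property $T'\in\cD_r(p)$, and
\[
\frac{t'P(T'\ge t')}{E[T']}=\frac{(t-n)P(T\ge t)}{E(T-n)^+}\ge\frac{tP(T\ge t)}{E[T]}.
\]
If $t'=1$, then $E[T']\ge t'$ because $T'\ge1$. If $t'>1$, comparing $n$ with $n+1$ gives $(E[T']-1)/(t'-1)\ge E[T']/t'$, and again $E[T']\ge t'$.

So let $E[T]\ge t$. The components with mean less than $t/8$ contribute at most $t/8\le E[T]/8$ to $E[T]$. Averaging (\ref{goal}) over the mixture, we obtain
\[
tP(T\ge t)\le cE[T]+(c^*-c)E[T]/8.
\]
Therefore $c^*\le c+(c^*-c)/8$, which forces $c^*=c$. This proves (\ref{markov}).

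Taking $t=\lfloor aE[T]\rfloor+1$ in (\ref{markov}) gives $P(T>aE[T])<c/a$. Conversely, take a triple in (\ref{c}) with $t\le\ell/q$, and let $0<\theta<tq/(a\ell)$. Let $T$ be $B^*(\ell,q)$ with probability $\theta$ and $0$ otherwise. Then $T\in\cD_r(p)$ and $aE[T]<t$, so $P(T>aE[T])\ge\theta P(B^*(\ell,q)\ge t)$. Let $\theta\uparrow tq/(a\ell)$ and take the supremum over these triples. The last assertion of Proposition \ref{asy} then gives (\ref{inf}).\eop

\noindent{\bf Remark.} The bound $1/e$ can fail only if different routes to $\partial$ use different sets of states. Suppose that the initial state is fixed and that all possible loop erasures visit the same set. This holds, for example, for a chain on $\{1,\ldots,r+1\}$ which starts at $1$, is absorbed at $r+1$, and never moves up by more than one. By (\ref{det}) all components then coincide, so $T-\ell$ is compound Poisson, with mean $m$ say. Fu et al.\ \cite[Theorem 1.1]{Fu} proved Feige's conjecture that a sum $X$ of independent nonnegative variables with means at most $1$ satisfies $P(X<E[X]+1)\ge1/e$. Splitting $T-\ell$ into $n$ independent, identically distributed parts gives $P(T<E[T]+m/n)\ge1/e$. Letting $n\to\infty$, we get $P(T\le E[T])\ge1/e$.

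\section{The continuous phase-type distribution}

The threshold $r_0$ in Theorem \ref{main} stays fixed as $p\downarrow0$, and this allows us to pass to continuous time. Let $\lambda_r$ attain the maximum defining $c_r$ in (\ref{c}).

\begin{thm}\label{cont}
There is an absolute constant $r_1$ such that the following holds for $r\ge r_1$. Every $T\in\cC_r$ satisfies $P(T\ge t)\le c_rE[T]/t$ for all $t>0$. For every $a\ge1$,
\[
\min_{T\in\cC_r}P(T\le aE[T])=1-\frac{c_r}{a}.
\]
The minimum is attained when $T$ is $\Gamma_r$ with probability $\lambda_r/(ar)$ and $0$ otherwise. Moreover, $1-c_r\sim\sqrt{\ln r/r}$ as $r\to\infty$.
\end{thm}

\pf We first check that $c_r(p)\to c_r$ as $p\downarrow0$. Fix $\ell$, and let $q\to0$ and $tq\to\lambda\in[0,\infty]$. If $\lambda$ is finite, the Poisson limit theorem gives
\[
\frac{tq}\ell P(B^*(\ell,q)\ge t)=\frac{tq}\ell P(B(t-1,q)<\ell)\to\frac\lambda\ell P(X_\lambda<\ell)=\frac\lambda\ell P(\Gamma_\ell>\lambda).
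\]
If $\lambda=\infty$, the left side tends to $0$, because $E[B^*(\ell,q)^2]\le2(\ell/q)^2$. Hence $c_r(p)\to\max_{\ell\le r}c_\ell$. For $\ell<r$, the variable $\Gamma_\ell$ has the law of $\beta\Gamma_r$, where $\beta$ is an independent beta variable with mean $\ell/r$. Conditioning on $\beta$ gives $\lambda P(\Gamma_\ell>\lambda)\le E[\beta]\,rc_r=\ell c_r$. So $c_\ell\le c_r$, and the limit is $c_r$. The asymptotic formula for $c_r$ now follows from the uniformity in Proposition \ref{asy}.

Let $r_1$ be the number $r_0$ for $p_0=1/2$. Let $T\in\cC_r$, and let $\nu$ and $A$ be the restrictions to $S$ of the initial distribution and the generator. For small $h>0$, the pair $(\nu,I+hA)$ defines an absorption time $T_h\in\cD_r(p_h)$, where $p_h:=h\max_x|A(x,x)|$. We have $E[hT_h]=\nu(-A)^{-1}\one=E[T]$ and
\[
P(hT_h>t)=\nu(I+hA)^{\lfloor t/h\rfloor}\one\to\nu e^{tA}\one=P(T\ge t)\quad\text{as }h\downarrow0.
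\]
Thus (\ref{markov}) gives $tP(T\ge t)\le c_rE[T]$. In particular $P(T>aE[T])\le c_r/a$.

The derivative of $\lambda P(X_\lambda<r)$ is $P(X_\lambda<r)-rP(X_\lambda=r)$, which is negative for $\lambda>r$. So $\lambda_r\le r$, and the variable $T$ in the statement is well defined. It satisfies $aE[T]=\lambda_r$ and
\[
P(T>aE[T])=\frac{\lambda_r}{ar}P(\Gamma_r>\lambda_r)=\frac{c_r}a,
\]
so it attains the minimum.\eop

\begin{thebibliography}{99}

\bibitem{AS} Aldous, D., Shepp, L. 1987. The least variable phase type distribution is Erlang. Comm. Statist. Stochastic Models 3, 467--473.

\bibitem{BPR} Barabesi, L., Pratelli, L., Rigo, P. 2023. On the Chv\'atal--Janson conjecture. Statist. Probab. Lett. 194, 109744.

\bibitem{BCL} Barbour, A. D., Chen, L. H. Y., Loh, W.-L. 1992. Compound Poisson approximation for nonnegative random variables via Stein's method. Ann. Probab. 20, 1843--1866.

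\bibitem{Br} Brown, M. 1990. Error bounds for exponential approximations of geometric convolutions. Ann. Probab. 18, 1388--1402.

\bibitem{BP} Brown, T. C., Phillips, M. J. 1999. Negative binomial approximation with Stein's method. Methodol. Comput. Appl. Probab. 1, 407--421.

\bibitem{Fu} Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., Zhou, Z. 2026. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv: 2607.23980.

\bibitem{GTH} Guo, Z.-Y., Tao, Z.-Y., Hu, Z.-C. 2023. A study on the negative binomial distribution motivated by Chv\'atal's theorem. arXiv: 2311.06877.

\bibitem{HHHT} He, Q.-M., Horv\'ath, G., Horv\'ath, I., Telek, M. 2019. Moment bounds of PH distributions with infinite or finite support based on the steepest increase property. Adv. Appl. Probab. 51, 168--183.

\bibitem{HLZZ} Hu, Z.-C., Lu, P., Zhou, Q.-Q., Zhou, X.-W. 2023. The infimum values of the probability functions for some infinitely divisible distributions motivated by Chv\'atal's theorem. arXiv: 2308.07678.

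\bibitem{Ja} Janson, S. 2021. On the probability that a binomial variable is at most its expectation. Statist. Probab. Lett. 171, 109020.

\bibitem{LHZ} Li, C., Hu, Z.-C., Zhou, Q.-Q. 2023. A study on the Weibull and Pareto distributions motivated by Chv\'atal's theorem. arXiv: 2305.02114.

\bibitem{LXH} Li, F.-B., Xu, K., Hu, Z.-C. 2023. A study on the Poisson, geometric and Pascal distributions motivated by Chv\'atal's conjecture. Statist. Probab. Lett. 200, 109871.

\bibitem{Mi} Miclo, L. 2010. On absorption times and Dirichlet eigenvalues. ESAIM Probab. Stat. 14, 117--150.

\bibitem{NPZ} Norris, J., Peres, Y., Zhai, A. 2017. Surprise probabilities in Markov chains. Combin. Probab. Comput. 26, 603--627.

\bibitem{OC} O'Cinneide, C. A. 1991. Phase-type distributions and majorization. Ann. Appl. Probab. 1, 219--227.

\bibitem{Su} Sun, P. 2021. Strictly unimodality of the probability that the binomial distribution is more than its expectation. Discrete Appl. Math. 301, 1--5.

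\bibitem{SHS} Sun, P., Hu, Z.-C., Sun, W. 2023. The infimum values of two probability functions for the Gamma distribution. arXiv: 2303.17487.

\end{thebibliography}
\end{document}
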